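# Computing Maximum Weighted k-Families and k-Cofamilies for All k in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partially ordered set, a $k$-family is a set covered by $k$ antichains and a $k$-cofamily is a set covered by $k$ chains. Suppose that there are $n$ elements, with nonnegative integer weights at most $W$. We show that a maximum weighted $k$-family and $k$-cofamily can be computed for every $k=1,\dots,n$ in total time $O(n^{2.73}\log W)$. On dense posets, the earlier bounds known to us are at least cubic, even with near-linear time minimum cost flow. More generally, any $Q\le n$ such problems on one poset, each with its own $k$ and its own weights, can be solved in time $n^{2+o(1)}Q^{0.725}\log W$. The algorithm is randomized and returns exact optima with high probability. It uses fast matrix multiplication and is not strongly polynomial. We also show that computing the $k$-cofamilies for all $k$ is at least as hard as detecting a triangle in a graph.

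## 1. Introduction

Let $P$ be a *partially ordered set* (poset) with $n$ elements and $m$ related pairs. A subset of $P$ is a *chain* if every two of its elements are related, and an *antichain* if no two are. A union of at most $k$ antichains is a *$k$-family*, and a union of at most $k$ chains is a *$k$-cofamily*. Given nonnegative weights on the elements, let $d_k^w$ and $\hat d_k^w$ denote the maximum weights of a $k$-family and of a $k$-cofamily. For unit weights, these two sequences are the subject of the theorems of Greene and Kleitman [GrKl76, Gr76], which extend Dilworth's theorem [Di50]. Frank [Fr80] derived both theorems from one minimum cost flow algorithm.

Cong [Co93] gave strongly polynomial algorithms for the weighted problems. They find a maximum weighted $k$-family in $O(n^2m\log(n^2/m))$ time and a maximum weighted $k$-cofamily in $O(n^2\log n+mn)$ time. Both pass through the values of $k$ one at a time, and so produce the whole sequences within these bounds.

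For a single $k$, much better bounds now follow from progress on minimum cost flow. With polynomially bounded integer data, that problem can be solved in almost-linear time [CKL+22], and Wice [Wi26] recently obtained near-linear expected time. Kogan and Parter [KoPa24] and Cáceres, Grigorjew, Jiamjitrak and Tomescu [CGJT25] applied fast flow algorithms to unweighted $k$-families and $k$-cofamilies. Thus one problem takes little more time than reading the poset. However, solving $Q$ problems in this way takes about $Qm$ time. For the whole sequences on a dense poset, this is cubic, and for cofamilies it is no better than Cong's bound. The unweighted values can be read from the Jordan form of a generic matrix [Ga81], but we know of no subcubic algorithm for general weights, even polynomially bounded ones.

In this paper, we show that the problems on one poset can share most of their work.

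**Theorem 1.1** Let $P$ be a poset with $n$ elements, given by its related pairs, and let $W\ge2$. Suppose that $Q\le n$ problems are given. Each specifies weights $w:P\to\{0,\dots,W\}$ and an integer $1\le k\le n$, and asks for a maximum weighted $k$-family or $k$-cofamily. A randomized algorithm solves all of them, with high probability, in total time
$$n^{2+o(1)}\,Q^{0.725}\log W.$$

**Corollary 1.2** For integer weights in $\{0,\dots,W\}$, maximum weighted $k$-families and $k$-cofamilies for all $k=1,\dots,n$ can be computed, with high probability, in $O(n^{2.73}\log W)$ time.

When $m=\Theta(n^2)$, $Q=n^{\Omega(1)}$ and $W=n^{O(1)}$, the time per problem is polynomially smaller than the size of the poset. For $Q=n$ it is $O(n^{1.73})$. We do not improve the bounds for a single problem or for sparse posets, and we do not treat arbitrary real weights.

The algorithm solves each flow problem on a small, growing subgraph of the split graph of $P$. It averages the node potentials obtained from this subgraph, and uses them to refine random partitions of the vertices. The main new step, in Section 4, shows that only the arcs violated at the moment a class is split need to be added. The average then nearly satisfies every arc, and the full graph is consulted through only $\tilde O(n)$ neighbor queries. The queries of all the problems are answered together by matrix multiplication.

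Several ingredients come from earlier work. Solving a sample and adding violated constraints is Clarkson's method [Cl95], which Assadi [As24] used for matchings. Our random refinement is a variant of the Mondrian process [RoTe08]. Section 3 adapts the incremental flow method of [BLS23, CKL+24] so that it returns potentials. Section 5 combines the listing of witnesses of matrix products [AGMN92, BPVZ14] with periodic rebuilding, as in [Ch06]. The scaling in Section 2 is standard [EdKa72, Ga85].

Throughout, arithmetic on $O(\log(nW))$-bit numbers takes unit time, and $\tilde O$ hides powers of $\log n$. "With high probability" means with probability at least $1-n^{-c}$, for any prescribed constant $c$. A number is *small* if its absolute value is $n^{O(1)}$.

## 2. Flow Problems on a Common Graph

In this section, we express both problems as flow problems that differ in only $O(n)$ arcs, and we reduce them to problems with small data.

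Fix a loopless directed graph $G=(V,E)$ with $\Theta(n)$ vertices, called the *common graph*. An *instance* is obtained by adding $O(n)$ *private* vertices and arcs. Each private arc has an integer cost $c(a)$, and the arcs of $E$ have cost 0. Each vertex has an integer demand $b(v)$, and the demands sum to 0. The instance is *small* if its costs and demands are small.

A *flow* is a vector $f\ge0$ with net inflow $b(v)$ at each vertex $v$. A *potential* is a function $\pi$ on the vertices. For $a=(u,v)$, write $\nabla\pi(a)=\pi(v)-\pi(u)$, and call $c(a)-\nabla\pi(a)$ the *slack* of $a$. A potential is *feasible* if no slack is negative. We consider only instances that have a minimum cost flow. By linear programming duality,
$$\min_f\ c\cdot f=\max_{\pi\text{ feasible}} b\cdot\pi ,$$
and both optima are attained by integer vectors. A flow and a feasible potential are both optimal exactly when the flow uses only arcs of slack 0.

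To *solve* an instance is to find an optimal integer potential and an optimal integer flow whose support is a forest. The last condition is harmless. An undirected cycle in the support of an optimal flow has cost 0, and such cycles can be canceled with dynamic trees in $O(\log n)$ time per arc [SlTa83].

A private arc $(u,v)$ may also be given a capacity $\kappa$. We replace it by a new vertex $e$ of demand $\kappa$, an arc $(u,e)$ of the same cost and an arc $(v,e)$ of cost 0, and we lower $b(v)$ by $\kappa$.

For a poset $P$, the common graph is the *split graph*. It has vertices $p^-,p^+$ for each $p\in P$, and an arc $(p^+,q^-)$ whenever $p<q$. The following two networks are variants of those in [Fr80, Co93].

*Families.* Add a vertex $t$ of demand 0, and set $b(p^-)=w(p)$ and $b(p^+)=-w(p)$. Add private arcs $(p^-,p^+)$, $(p^+,p^-)$, $(t,p^-)$ and $(p^+,t)$, of costs $0,1,k$ and $0$. With $\pi(t)=0$, feasibility says that
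$$0\le\pi(p^+)\le\pi(p^-)\le\min\{k,\pi(p^+)+1\},\qquad \pi(q^-)\le\pi(p^+)\ \text{ for } p<q.$$
For a feasible integer potential, let $F=\{p:\pi(p^-)=\pi(p^+)+1\}$. Along a chain in $F$, the values $\pi(p^-)\in\{1,\dots,k\}$ strictly decrease. Hence $F$ is a $k$-family, and its weight is $b\cdot\pi$.

Conversely, given a $k$-family $F$, let $\pi(p^+)$ be the largest size of a chain of $F$ strictly above $p$. Let $\pi(p^-)$ be $\pi(p^+)+1$ if $p\in F$, and $\pi(p^+)$ otherwise. This potential is feasible and has value $w(F)$. So an optimal potential gives a maximum weighted $k$-family.

*Cofamilies.* Add vertices $t',t$ of demands $-k,k$, and set $b(p^-)=1$ and $b(p^+)=-1$. Add private arcs $(p^+,p^-)$ of cost $w(p)$, and private arcs $(t',p^-)$, $(p^+,t)$ and $(t',t)$ of cost 0. In an integer flow, the elements $p$ for which $(p^+,p^-)$ is unused are linked into at most $k$ chains. The cost is the weight of the other elements. Every $k$-cofamily arises in this way, so an optimal flow gives a maximum weighted $k$-cofamily.

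**Lemma 2.1** Each of these two instances can be solved by solving $O(\log W)$ small instances on the split graph in succession, with $\tilde O(n)$ additional time for each.

*Proof.* We introduce the bits of $w$ one at a time, starting from $w=0$. Suppose that the instance for $\lfloor w/2\rfloor$ has optimal flow $f$ and optimal potential $\pi$.

For families, only the demands change. Starting from $2f$, we must route a remaining supply of at most $n$ units at minimum cost in the residual network. This network has all the original arcs. For each of the $O(n)$ arcs $a$ in the support of $f$, it also has a private reverse arc of cost $-c(a)$ and capacity $2f(a)$.

The residual network has no negative cycle, so some optimal correction consists of at most $n$ simple paths of one unit each. We may therefore lower to $n+1$ all capacities that exceed $n+1$, which makes the instance small. Every optimal potential of the small instance is complementary to that correction, which saturates none of the lowered capacities. Hence it is also optimal for the weights $w$.

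For cofamilies, only the costs change. Let $r=c-2\nabla\pi\ge0$. On the support of $f$, the function $r$ vanishes except on arcs $(p^+,p^-)$, where it is at most 1. Thus $r\cdot f\le n$.

Sort the values of $2\pi$, and shorten to $n+1$ every gap between consecutive values that exceeds $n+1$. After a translation this gives a small potential $\hat\pi$. Put $\hat c(a)=\min\{r(a),n+1\}+\nabla\hat\pi(a)$ on private arcs and $\hat c(a)=0$ on $E$. The instance with costs $\hat c$ is small, and $\hat r=\hat c-\nabla\hat\pi$ satisfies
$$\min\{r,n+1\}\le\hat r\le r$$
on every arc. Optimal integer flows for either cost function avoid the arcs with $r>n$, and $\hat r=r$ on all other arcs. So the two instances have the same optimal integer flows. If $\pi'$ is optimal for $\hat c$, then $2\pi+\pi'-\hat\pi$ is feasible for $c$ and has slack 0 on these flows. It is therefore optimal. ∎

Sections 3–5 apply to any common graph, and there we write $n=|V|$. Consider a small instance with $N'$ vertices and costs of absolute value at most $C$. We add a root $o$ of demand 0, joined to every vertex in both directions by private arcs of cost $Y=N'C+1$. Shortest distances in an optimal residual network give an optimal potential with values in $[-N'C,0]$. With $\pi(o)=0$, it has positive slack on the new arcs. So the optimum is unchanged, and optimal flows avoid the root.

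From now on the root is present, $N=N'+1$, and potentials are normalized by $\pi(o)=0$. A potential that is feasible on the private arcs has $|\pi(v)|\le Y$. For $H\subseteq E$, let $\mathrm{OPT}(H)$ be the minimum cost of a flow using only $H$ and the private arcs. It is finite and at least $\mathrm{OPT}(E)$. Let $\delta$ be the largest power of two with $\delta\le 1/(4N(\|b\|_1+1))$.

**Lemma 2.2** Let $\tau$ be an integer and let $b\cdot\pi\ge\tau-1/2$. In $\tilde O(n)$ time, without examining the arcs, we can find an integer potential $\pi'$ with $b\cdot\pi'\ge\tau$ that has nonnegative slack on every arc whose slack under $\pi$ is at least $-\delta$.

*Proof.* For $\alpha\in[0,1)$, let $\pi_\alpha=\lfloor\pi+\alpha\rfloor$. Call $\alpha$ good if every $\pi(v)+\alpha$ has fractional part at least $\delta$. If $\alpha$ is good and $a=(u,v)$ has slack at least $-\delta$, then
$$\pi_\alpha(v)\le\pi(v)+\alpha-\delta\le\pi(u)+\alpha+c(a).$$
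Hence $\pi_\alpha(v)\le\pi_\alpha(u)+c(a)$.

The difference $b\cdot\pi_\alpha-b\cdot\pi$ has mean 0 and absolute value at most $\|b\|_1$. The bad values of $\alpha$ have measure at most $N\delta$. So the mean of the difference over the good values is at least $-1/3$. Some good $\alpha$ then has $b\cdot\pi_\alpha>\tau-1$, and a sweep over the $O(N)$ breakpoints finds it. ∎

## 3. Computing Potentials under Arc Insertions

In this section, we show how to obtain potentials for a growing set $H$ at a cost of $n^{1+o(1)}$ each, however large $H$ is. Let $h$, with $n\le h\le n^{O(1)}$, bound the number of arcs in $H$ plus the number of private arcs.

For arc lengths $\ell>0$, write $\|\Delta\|_\ell=\sum_a\ell(a)|\Delta(a)|$. In this section a circulation may have entries of either sign. We use the min-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [CKL+24, Section 3]. As in that paper, we suppress the details of fixed-point arithmetic with polylogarithmically many bits.

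**Theorem 3.1** ([CKL+24]) For some $\kappa=h^{o(1)}$ there is a deterministic data structure with the following properties. It holds a vector $f$ on the arcs of a graph with lengths $\ell$, gradients $g$ and costs. It has positive parameters $q,\eta$ and $\Gamma=q\eta$. All these inputs are $O(\log h)$-bit numbers.

(1) Arcs may be inserted with $f(a)=0$, up to $h$ arcs in all. The cost of $f$ is maintained, and $f$ can be output in $h^{1+o(1)}$ time.

(2) A *step* either adds to $f$ a circulation $\Delta$ with $g\cdot\Delta=-\Gamma$ and $\|\Delta\|_\ell\le\Gamma/q$, or certifies that $|g\cdot\Delta|\le\kappa q\|\Delta\|_\ell$ for every circulation $\Delta$.

(3) After a step it reports some arcs, with their values of $f$. These include every arc on which $\ell(a)f(a)$ has moved by more than $\eta$ since it was inserted or last reported. The lengths and gradients of reported arcs may be changed.

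(4) Any $t$ insertions and steps, with their reports and changes, take $(h+t)h^{o(1)}$ time.

We also use the dynamic spanner of Bernstein et al. [BBG+22]. Under insertions and deletions by an adaptive adversary, it maintains, with high probability, a subgraph with $\tilde O(n)$ edges and polylogarithmic stretch, in polylogarithmic amortized time. We apply it to each class of arcs whose lengths agree within a factor of two, ignoring directions and keeping one of any parallel arcs. The ends of every arc $a$ are then joined in the spanner by a path of length at most $\sigma\ell(a)$, where $\sigma=\tilde O(1)$.

**Theorem 3.2** Fix a small instance and a small integer $\tau$. There is a data structure that supports insertions into $H$ and *calls*. With high probability, each call either correctly reports that $\mathrm{OPT}(H)<\tau$, or returns an integer potential $\pi$ with $b\cdot\pi\ge\tau$ that is feasible on $H$ and the private arcs. The total time for $t\le n^{O(1)}$ calls is $(h+tn)n^{o(1)}$.

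*Proof.* We maintain a vector $f$ with net inflow $b$, allowing slightly negative entries. Initially, $f$ routes the demands through the root. Put
$$c'=c+\delta,\qquad D(f)=c'\cdot f-\tau+\tfrac12 .$$
For a number $f_0=n^{-O(1)}$ chosen below, define
$$\phi(x)=\begin{cases}-\ln x,&x\ge f_0,\\ 1-\ln f_0-x/f_0,&x\le f_0.\end{cases}$$
Thus $-\phi'(x)=1/\max\{x,f_0\}$. Let $r$ be a power of two, initially the least one with $r\ge\max\{D(f),1\}$. Put
$$\lambda=8h/r,\qquad \Psi=\lambda D(f)+\sum_a\phi(f(a)).$$

Let $\varepsilon$ be the largest power of two with $\varepsilon\le1/(1+2\sigma)$. Take $q=\varepsilon/\kappa$ and $\eta=q/8$, where we may assume that $\kappa$ is a power of two. Whenever an arc is initialized, inserted or reported, choose its length and gradient so that
$$|\ell(a)\max\{f(a),f_0\}-1|\le\eta,\qquad g(a)=\lambda c'(a)-\ell(a).$$
The spanner is maintained for these lengths.

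A call repeats the following. If $D(f)\le1/4$, it reports that $\mathrm{OPT}(H)<\tau$. Otherwise, if $D(f)\le r/2$, it halves $r$ and rebuilds both structures. Otherwise it takes a step. When a step gives a certificate, the call extracts a potential as described below.

*Progress.* During a step, $\ell(a)f(a)$ stays within $2\eta$ of its value when $\ell(a)$ was set. Hence $|\phi'(f(a))+\ell(a)|\le4\eta\ell(a)$ throughout the step. A successful step therefore changes $\Psi$ by at most
$$-\Gamma+4\eta\Gamma/q=-\Gamma/2 .$$
An insertion raises $\Psi$ by $1+\ln(1/f_0)$. A halving raises it by at most $4h$. There are $O(\log n)$ halvings, since $r>1/4$ at all times. So the initial value of $\Psi$ plus all its increases is $O(h\log n+h\ln(1/f_0))$.

*Bounds on $f$.* Write $f=f^+-f^-$ for the positive and negative parts. An optimal potential for the current $H$ has slacks in $[0,3Y]$. Expressing $c\cdot f$ through these slacks gives
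$$D(f)\ge\mathrm{OPT}(H)-\tau+\tfrac12+\delta\|f^+\|_1-(3Y+1)\|f^-\|_1. \tag{3.1}$$
We have $n^{-O(1)}\le\lambda\le32h$ and $\phi(x)\ge x^-/f_0-\ln(1+x^+)$. If $f_0\le1/(64h(3Y+1))$, the upper bound on $\Psi$ and (3.1) yield
$$\lambda\delta\|f^+\|_1-h\ln(1+\|f^+\|_1)+\frac{\|f^-\|_1}{2f_0}\le n^{O(1)}\bigl(1+\ln(1/f_0)\bigr),$$
where the exponent does not depend on $f_0$. We can thus choose $f_0=n^{-O(1)}$ so that $\|f^+\|_1$ is small and $(3Y+1)\|f^-\|_1\le1/8$ at all times.

By (3.1), $D(f)\le1/4$ now implies $\mathrm{OPT}(H)<\tau$. While $D(f)>1/4$, we have $\Psi\ge-O(h\log n)$. So there are $h^{1+o(1)}$ successful steps in all.

*Extracting a potential.* The certificate says that $|g\cdot\Delta|\le\varepsilon\|\Delta\|_\ell$ for every circulation. Hence the difference constraints
$$|g(a)-\nabla y(a)|\le\varepsilon\ell(a)\qquad\text{for all spanner arcs } a$$
contain no negative cycle. We solve them in $\tilde O(n)$ time by the negative-weight shortest path algorithm of [BNW22]. For any other arc $a$, apply the certificate to the cycle formed by $a$ and its spanner path. This gives
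$$|g(a)-\nabla y(a)|\le\varepsilon(1+2\sigma)\ell(a)\le\ell(a).$$
Put $\pi=y/\lambda$. Then $0\le c'(a)-\nabla\pi(a)\le2\ell(a)/\lambda$ on every arc. Since $\ell(a)f^+(a)\le2$ and $D(f)>r/2$,
$$b\cdot\pi=c'\cdot f-\sum_a\bigl(c'(a)-\nabla\pi(a)\bigr)f(a)\ge c'\cdot f-\frac{4h}{\lambda}=c'\cdot f-\frac r2\ge\tau-\frac12 .$$
All slacks for $c$ are at least $-\delta$, so Lemma 2.2 gives the required potential. ∎

## 4. Solving an Instance with Few Neighbor Queries

In this section, we solve one small instance while examining only a small part of the common graph. Fix a power of two $s=2^I\le\sqrt n$. Choose sets
$$E=E_0\supseteq E_1\supseteq\dots\supseteq E_I,$$
where $E_{i+1}$ keeps each arc of $E_i$ independently with probability $1/2$. With high probability, $|E_I|=O(n^2/s)$. A *neighbor query* specifies a vertex $u$, a set $B\subseteq V$, a level $i$ and a direction. It returns the out-neighbors, or the in-neighbors, of $u$ in $B$ along arcs of $E_i$.

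We first decide whether $\mathrm{OPT}(E)\ge\tau$, for a given small integer $\tau$. The algorithm maintains the following objects.

*The subgraph.* The set $H$ is initially $E_I$, and is held in the structure of Theorem 3.2.

*The average.* A number $\Theta$ and a potential $z$ are initially 0. At all times $z$ is a nonnegative combination of potentials returned by calls, and its coefficients sum to $\Theta$.

*The partitions.* Let $J$ be the least integer with $2^J\ge16Y/\delta$, and let $K$ be a sufficiently large multiple of $\log n$. For each *scale* $j=0,\dots,J$, we keep $K$ ordered partitions of $V$. Each begins with the single class $V$. A *split* replaces a class by a lower part followed by an upper part. The larger part keeps the name of the class, with ties broken arbitrarily, and the vertices of the other part *move* to a new class. A vertex moves at most $\log_2 n$ times in each partition. So there are $\tilde O(n)$ moves in all.

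*The lists.* In each partition, each vertex $u$ has an out-list with a level $i$, initially $I$. This list consists of the $E_i$-out-neighbors of $u$ in its class. There is likewise an in-list with its own level. All arcs on lists belong to $H$. When a vertex moves, we scan the list entries incident to it and delete those whose ends have been separated.

The algorithm proceeds in *rounds*.

(1) While some list has positive level and fewer than $s$ entries, lower its level by one, recompute it by a neighbor query, and insert its arcs into $H$.

(2) Make a call. If it reports that $\mathrm{OPT}(H)<\tau$, stop. Otherwise let $\pi$ be the potential returned.

(3) Sort every class by $\pi$. In a partition of scale $j$, give the gap between consecutive vertices $u,v$ of a class the *rate* $|\pi(u)-\pi(v)|/2^j$. Repeat the following *trial* until $\Theta=1/\delta$ or at least $s$ moves have occurred in this round.

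> Let $R$ be the total rate of the remaining gaps in all partitions. Let $\theta$ be the minimum of $1/\delta-\Theta$ and the largest power of two with $\theta R\le1$; the latter is infinite if $R=0$. Add $\theta$ to $\Theta$ and $\theta\pi$ to $z$. Choose at most one gap, each with probability $\theta$ times its rate. If a gap is chosen, split its class there, with the smaller values of $\pi$ in the lower part.

(4) If $\Theta=1/\delta$, stop and return $\delta z$. Otherwise consider the last split. Insert into $H$ all arcs of $E$ from its lower part to its upper part. They are found by one neighbor query for each vertex that moved in this split.

An arc of $E$ from the lower to the upper part of a split is said to be *exposed* by it. Such an arc has negative slack under $\pi$, so it is not in $H$ at that time. Although step (4) examines only the last split of a round, it misses nothing.

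**Lemma 4.1** A split that exposes an arc is the last split of its round.

*Proof.* Let $(u,v)$ be the arc, and let $A$ be the class of that partition containing $u$ and $v$ at the start of the round. Since $(u,v)\notin H$, the out-list of $u$ has positive level. After step (1) it therefore had at least $s$ entries in $A$. Since $\pi$ is feasible on $H$, each such entry $x$ has $\pi(x)\le\pi(u)$. In the same way, the in-list of $v$ gives at least $s$ vertices $x\in A$ with $\pi(x)\ge\pi(v)$.

So in the sorted order of $A$ there are at least $s$ vertices on each side of the chosen gap. After the split, the class that bears the name of $A$ lies on one side of this gap. All vertices on the other side have moved during the round. ∎

Next we bound the number of arcs inserted. The bound holds for every possible run, so it does not matter that the potentials depend on the sets $E_i$.

**Lemma 4.2** With high probability over the sets $E_i$, the neighbor queries of every run return $\tilde O(ns)$ arcs in total.

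*Proof.* It suffices to consider one partition.

The arcs returned in step (4) go from an earlier class to a later class of the final ordered partition. Every arc with this property was exposed by some split, so none lies in $E_I$. There are at most $n^n$ ordered partitions of $V$. For a fixed one with $x$ such arcs, the probability that none lies in $E_I$ is at most $e^{-x/s}$. A union bound gives $x\le2ns\ln n$ with high probability.

For step (1), fix a direction and a level $i<I$. Each vertex $u$ makes at most one query at this level, to some class $A_u$. All classes that ever occur are intervals of one linear order of $V$. So there are at most $n!\,(n^2+1)^n\le n^{4n}$ possibilities for the collection $(A_u)$, allowing some vertices to make no query.

Condition on $E_i$, and fix a collection for which the queries return $x$ arcs. These arcs are distinct. The queries can occur only if fewer than $ns$ of the arcs lie in $E_{i+1}$. For $x\ge\max\{4ns,80n\ln n\}$, this has probability at most $e^{-x/16}\le n^{-5n}$ by the Chernoff bound. A union bound completes the proof. ∎

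The next lemma is the main step. It says that the average nearly satisfies even those arcs that the algorithm never sees.

**Lemma 4.3** With high probability, when the algorithm stops, $z(u)-z(v)\ge-1$ for every $(u,v)\in E$.

*Proof.* Fix $(u,v)\in E$. Summing over all trials, define
$$d=\sum\theta\,|\pi(u)-\pi(v)|,\qquad \nu=\sum\theta\,\max\{\pi(v)-\pi(u),0\}.$$
Then $z(u)-z(v)=d-2\nu$, and $d\le2Y/\delta\le2^J/8$.

Call a scale *intact* if, at the end, $u$ and $v$ share a class in at least $K/2$ of its partitions. In a given trial, a partition of scale $j$ in which they share a class separates them with probability exactly $\theta|\pi(u)-\pi(v)|/2^j$. At most one partition changes in a trial. We claim that, with probability $1-e^{-\Omega(K)}$, the following statements hold for scale $j$:

(a) if $j$ is not intact, then $d>2^j/8$;

(b) if $j$ is intact, then $\nu\le2^j/32$.

For (a), let $X$ count the partitions of scale $j$ that have separated $u$ and $v$. Let $p_t$ be the conditional probability that $X$ increases in trial $t$. Since $1+(e-1)p\le e^{2p}$, the process $\exp(X-2\sum p_t)$ is a supermartingale with initial value 1. Also $\sum p_t\le Kd/2^j$. If (a) fails, then $X>K/2$ and $\sum p_t\le K/8$, so the process reaches $e^{K/4}$. This has probability at most $e^{-K/4}$.

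For (b), let $p'_t$ be the conditional probability that trial $t$ exposes $(u,v)$ in a partition of scale $j$. Once the arc is exposed, Lemma 4.1 shows that the round ends. The algorithm then stops or inserts the arc into $H$, so all later $p'_t$ vanish.

Consider the process that equals $\exp(\sum p'_t)$ until such an exposure, and 0 from then on. It is a supermartingale, since $(1-p)e^p\le1$. Each $p'_t$ is at most 1. Hence the total $\sum p'_t$ exceeds $K/64$ with probability at most $e^{1-K/64}$.

If $j$ is intact, then $u$ and $v$ shared a class in at least $K/2$ of its partitions before every trial. Therefore $\sum p'_t\ge(K/2)\,\nu/2^j$, and (b) follows.

With high probability, (a) and (b) hold for all arcs and scales. By (a), scale $J$ is intact. Let $j$ be the least intact scale. If $j=0$, then $\nu\le1/32$ and $d-2\nu\ge-\nu\ge-1$. If $j>0$, apply (a) to $j-1$ and (b) to $j$. This gives $d>2^j/16\ge2\nu$. ∎

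Every round except the last contains at least $s$ moves, so there are $\tilde O(n/s)$ rounds. By Lemma 4.2, we may take $h=\tilde O(n^2/s+ns)=\tilde O(n^2/s)$ in Theorem 3.2. All insertions and calls then take $n^{2+o(1)}/s$ time.

The other work is no greater. Sorting the classes and preparing a search tree on the rates take $\tilde O(n)$ time per round. The vector $z$ need only be updated once per round. Every trial except the last makes a split with probability at least $1/2$, so with high probability there are $\tilde O(n)$ trials. Each takes $\tilde O(1)$ time apart from its moves. Each list entry is scanned $O(\log n)$ times. There are $\tilde O(n)$ neighbor queries, namely at most $I$ for each list and at most one for each move.

If the algorithm stops in step (2), then $\mathrm{OPT}(E)\le\mathrm{OPT}(H)<\tau$. Otherwise $\delta z$ is a convex combination of potentials returned by calls. So it is feasible on the private arcs and has $b\cdot\delta z\ge\tau$. By Lemma 4.3, its slacks on $E$ are at least $-\delta$. Lemma 2.2 turns it into a feasible integer potential of value at least $\tau$.

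Binary search over $O(\log n)$ runs now finds $\tau^*=\mathrm{OPT}(E)$. The run for $\tau^*$ gives an optimal potential. The run for $\tau^*+1$ gives a set $H$ with $\mathrm{OPT}(H)=\tau^*$, on which we compute an optimal integer flow in $h^{1+o(1)}$ time [CKL+22]. We have proved the following.

**Theorem 4.4** Given $E_I$, a small instance can be solved with high probability in $n^{2+o(1)}/s$ time, apart from $\tilde O(n)$ neighbor queries. These return $\tilde O(ns)$ arcs in total. The sets queried are classes of $\tilde O(1)$ partitions, which undergo $\tilde O(n)$ moves in total.

## 5. Computing Many k-Families and k-Cofamilies Together

In this section, we answer the neighbor queries of $Q$ instances together, and prove Theorem 1.1. Let $\mathrm{MM}(a,b,c)$ be the time needed to multiply an $a\times b$ matrix by a $b\times c$ matrix with small integer entries.

Identify $V$ with $\{1,\dots,n\}$. The queries concern $O(\log n)$ matrices, namely the adjacency matrices of the $E_i$ and their transposes. Choose $L=\Theta(\log n)$ independent random partitions of $V$ into $s$ *blocks* of sizes differing by at most one. These are shared by all instances. A *block product* specifies one matrix $A$, one of these partitions, and a vector $x$ of small integers. It returns
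$$\sum_{v\in U}A(u,v)\,x(v)\qquad\text{for every vertex } u \text{ and every block } U .$$

**Lemma 5.1** With high probability, the queries of one instance in Theorem 4.4 can be answered using $\tilde O(s)$ block products and $\tilde O(n^2/s)$ additional time.

*Proof.* We keep a separate structure for each power of two $Z$ with $s\le Z<s^2$. For each of the $L$ block partitions, color the vertices independently at random with $2Z/s$ colors. A *cell* consists of the vertices of one color in one block. Two given vertices share a cell with probability at most $1/(2Z)$.

For each class $B$, keep a snapshot $B_Z$, initially empty, and a list of the symmetric difference $B\triangle B_Z$. Keep also a table for each matrix. For every vertex $u$ and every cell, it gives the number and the sum of the neighbors of $u$ that lie in both $B_Z$ and the cell. The tables of an empty snapshot need not be stored.

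Put $D_Z=nZ/s^2$. When $|B\triangle B_Z|$ exceeds $D_Z$, set $B_Z=B$ and recompute the tables. This takes two block products for each matrix, block partition and color, or $\tilde O(Z/s)$ in all. The number of moves is $\tilde O(n)$, so there are $\tilde O(n/D_Z)$ recomputations. They use $\tilde O(s)$ block products in total.

To answer a query $(u,B)$, try $Z=s,2s,4s,\dots$ in turn. Copy the row of $u$ from the table, and correct it by scanning $B\triangle B_Z$. This takes $\tilde O(Z+D_Z)=\tilde O(D_Z)$ time, since $s^2\le n$. The counts give the number $x$ of neighbors of $u$ in $B$. Each cell with count 1 reveals a neighbor through its sum. Stop when $x$ distinct neighbors have been revealed. If $Z$ reaches $s^2$, scan $B$ directly in $O(n)$ time.

The answers are always exact, and we return them in sorted order. So the sequence of queries is independent of the blocks and colors. If $x\le Z$, each neighbor is the only one in its cell with probability at least $1/2$, independently for the $L$ block partitions. With high probability, the search therefore ends at some $Z\le2\max\{s,x\}$, and costs
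$$\tilde O\bigl(n(s+x)/s^2\bigr).$$
There are $\tilde O(n)$ queries, and their values of $x$ sum to $\tilde O(ns)$. The total is $\tilde O(n^2/s)$. ∎

We now interleave the $Q$ instances. Run each until it finishes or needs a block product, and then compute all the pending products at once. For one matrix and one block partition, this amounts to $s$ multiplications of an $n\times\lceil n/s\rceil$ matrix by an $\lceil n/s\rceil\times Q$ matrix. By Lemma 5.1, all instances finish after $\tilde O(s)$ such batches. Preparing the sets $E_i$ and the matrices takes $\tilde O(n^2)$ time. This gives the following bound.

**Theorem 5.2** Let $Q\le n$, and let $s\le\sqrt n$ be a power of two. Any $Q$ small instances on a common graph with $n$ vertices can be solved, with high probability, in total time
$$n^{o(1)}\left(\frac{Qn^2}{s}+s^2\,\mathrm{MM}\bigl(n,\lceil n/s\rceil,Q\bigr)\right).$$

*Proof of Theorem 1.1.* Let $\omega(\rho)$ be the exponent of $\mathrm{MM}(n,n^\rho,n)$. Le Gall and Urrutia [LeUr18] showed that $\omega(0.70)\le2.155$ and $\omega(0.75)\le2.188$. The function $\omega(\rho)$ is convex, so $\omega(0.725)\le2.1715$.

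Take $s=\Theta(Q^{0.275})$. Cutting the matrices into pieces gives
$$\mathrm{MM}(n,\lceil n/s\rceil,Q)\le O\bigl((n/Q)^2\bigr)\,\mathrm{MM}(Q,\lceil Q/s\rceil,Q)\le n^{2+o(1)}Q^{0.1715}.$$
The two terms in Theorem 5.2 are then $n^{2+o(1)}Q^{0.725}$ and $n^{2+o(1)}Q^{0.7215}$.

By Lemma 2.1, it suffices to apply Theorem 5.2 to the split graph $O(\log W)$ times. If $\log W\le n^2$, a union bound covers all these applications. If $\log W>n^2$, we use Cong's algorithms instead. Their $O(n^4)$ time per problem can be improved to $\tilde O(n^3)$ by Orlin's strongly polynomial algorithm [Or93], which solves an uncapacitated instance with $N$ vertices and $M$ arcs in $O(N\log N\,(M+N\log N))$ time. The total $\tilde O(Qn^3)$ is then within the stated bound. ∎

Corollary 1.2 follows from two applications with $Q=n$.

## 6. Applications

In this section, we give two consequences of the preceding results and a lower bound.

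### 6.1. Colorable Subgraphs and Routing

The $k$-colorable induced subgraphs of the comparability graph of $P$ are its $k$-families. Those of the incomparability graph are its $k$-cofamilies. Given $P$ and integer weights in $\{0,\dots,W\}$, Corollary 1.2 therefore finds the heaviest such subgraphs for all numbers of colors in $O(n^{2.73}\log W)$ time.

The two planar routing problems in [Co93, Section 5] reduce to $k$-families and $k$-cofamilies, with $k$ the density or the number of layers. Once the poset is constructed, the same bound applies to all densities and all numbers of layers together.

### 6.2. Maximum Flows with Vertex Capacities

Consider a directed graph on $n$ vertices with small nonnegative integer vertex capacities. Let the common graph have an arc $(u^+,v^-)$ for each arc $(u,v)$, and represent the capacities by private arcs $(v^-,v^+)$. To find a maximum flow from $x$ to a vertex $y$ that is not an out-neighbor of $x$, add a private arc $(y^-,x^+)$ of cost $-1$ and sufficiently large capacity.

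By Theorem 5.2, any $n$ such problems can be solved with high probability in $O(n^{2.73})$ time, even if each has its own capacities. In particular, the vertex connectivities of all such pairs can be computed in $O(n^{3.73})$ time.

### 6.3. Triangle Detection

The use of fast matrix multiplication in Corollary 1.2 is natural. The following reduction is in the style of the lower bounds for dynamic matching in [Da16].

**Theorem 6.1** From a graph on $n$ vertices one can construct, in $O(n^2)$ time, a poset of height two with $8n$ elements and positive integer weights $O(n)$, such that the values $\hat d_k^w$ determine whether the graph has a triangle.

*Proof.* For each vertex $v\in\{1,\dots,n\}$, take eight elements with
$$a_v<a'_v,\qquad b_v<b'_v,\qquad x_v<x'_v,\qquad y'_v<y_v .$$
For each ordered pair $(u,v)$ of adjacent vertices, add $x_u<a'_v$, $a_u<b'_v$ and $b_u<y_v$. No element is both above and below another, so this is a poset of height two. Give $a_v,a'_v,b_v,b'_v$ weight $2n+1$. Give $x_v,y_v$ weight $2(n-v)+2$, and give $x'_v,y'_v$ weight $2(n-v)+1$.

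Fix a vertex $j$ and put $k=2n+2j-1$. The $2k$ heaviest elements form a unique set $S$. It consists of the $4n$ elements of weight $2n+1$, the elements $x_i,x'_i,y_i,y'_i$ for $i<j$, and $x_j,y_j$. A $k$-cofamily has at most $2k$ elements. So $\hat d_k^w=w(S)$ exactly when $S$ can be partitioned into related pairs.

In such a partition, $x'_i$ must be paired with $x_i$, and $y'_i$ with $y_i$, for each $i<j$. Then $x_j$ is paired with some $a'_u$, which forces $a_u$ to be paired with some $b'_v$, and $b_v$ with $y_j$. Thus $j,u,v$ is a triangle. Conversely, a triangle through $j$ gives these three pairs, and the remaining elements pair up by their subscripts. ∎

By the theorem of Vassilevska Williams and Williams [VaWi18], any $O(n^{3-\epsilon})$ algorithm for the sequence $\hat d_k^w$, with $\epsilon>0$, therefore yields a truly subcubic algorithm for Boolean matrix multiplication.
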